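\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\un}{\mathds{1}}
\newcommand{\bayes}{f^*}
\newcommand{\fh}{\widehat{f}}
\newcommand{\fagg}{\widehat{f}^{\,\mathrm{ag}}}
\newcommand{\fho}[1]{\widehat{f}^{\,\mathrm{ho}}_{#1}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\oracle}{\ell_{\mathrm{or}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Shifting the margin: \\ a short proof of the oracle inequality for Agghoo}
\author{Claude}
\date{Autonomous unpublished manuscript}

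\begin{document}
\maketitle

\begin{abstract}
Aggregated hold-out (Agghoo) runs hold-out selection on several splits of the data
and lets the selected classifiers vote.
Maillard, Arlot and Lerasle obtained an oracle inequality for this method,
in binary classification under the margin condition,
from a general selection theorem of Massart.
This paper gives a self-contained proof of about one page.
It needs no comparison of the variance with the excess risk, no tail inequality,
and no fixed-point equation or convex duality.
The idea is that hold-out selection directly controls an excess risk
in which the margin is lowered by a constant,
and that a single pointwise inequality both removes this shift and accounts for the vote.
The assumptions and the leading constant are unchanged, and the remainder term is smaller.
\end{abstract}

\section{Introduction}

A common way to choose among learning rules is to train them on one part of the data
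and to keep the one that makes the fewest errors on the other part.
This is the hold-out.
Its output depends on the split, and cross-validation reduces this dependence
by averaging the error counts over several splits \citep{Arl_Cel:2010}.
Aggregated hold-out (Agghoo) proceeds in the opposite order:
it first selects one classifier per split, and then takes a majority vote.

The main theorem of \citet[Theorem~3.2]{MAL:2017} concerns binary classification
under the margin condition of \citet{Mam_Tsy:1999}.
It bounds the expected excess risk of Agghoo by three times that of the best candidate,
plus a remainder that decreases at a fast rate in the size of the validation sample.
Its proof first turns the margin condition into a bound on the variance of the excess loss
by a power of the excess risk, as in \citet{Tsy:2004}.
It then invokes a theorem on the hold-out \citep[Corollary~8.8]{Mas:2007},
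solves the fixed-point equation that appears there, and pays a factor $2$ for the vote.
The later article by \citet{MAL:2021}, where the method is called Majhoo,
also relies on existing hold-out theory.

\medbreak

We know of two short routes to the hold-out bound.
\citet{Bla_Mas:2006} start from the variance bound,
apply Bernstein's inequality and a union bound,
absorb the standard deviations into the excess risks by convex duality,
and integrate the resulting tail estimate;
\citet{Mit_vdG:2008} give a variant based on moments.
The second route replaces tails by exponential moments \citep{Zha:2006,Cat:2007,Gru_Meh:2020}.
To reach it from the margin condition, one usually proves the same variance bound
and then linearizes it, which gives the so-called central condition
\citep[Theorem~5.4]{vEr_etal:2015}.

This paper also uses exponential moments, but skips both conversions.
For the 0--1 loss, the mean and the second moment of the excess loss
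are integrals over the same set, namely the set where the classifier disagrees with the Bayes classifier.
The two integrands are the margin and the constant $1$.
Subtracting a multiple of the second moment therefore just lowers the margin by a constant,
and the rest of the argument can be carried out at a fixed point of the feature space,
where the vote also takes place.

\paragraph{Contributions}
Proposition~\ref{prop.general} is a bound for Agghoo that holds for every distribution.
Its proof uses $1+u \leq e^u \leq 1+u+u^2$, Jensen's inequality, and one line of algebra.
Choosing its parameters gives Theorem~\ref{thm.oracle},
which implies the theorem of \citet{MAL:2017} and lowers its constant $29$ to $10$.
What we contribute is this short derivation; the following ingredients are not ours.
Lemma~\ref{lem.select} is an elementary finite-class form of the relative bounds
of \citet[Chapter~1]{Cat:2007}, who also handles the margin through linear bounds.
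Replacing a maximum by a sum of exponentials is a standard device \citep[Chapter~2]{Mas:2007}.
The factor $2$ for a majority vote is classical \citep{Lan_Sha:2002}
and is used by \citet{MAL:2017}.
All of these are proved below where they are needed.

\section{Setting and definitions}

\subsection{Binary classification}

Let $(X,Y), (X_1,Y_1), \ldots, (X_n,Y_n)$ be independent pairs with common law $P$
on $\cX \times \{0,1\}$, where $\cX$ is a measurable space,
and write $D_n = (X_i,Y_i)_{1 \leq i \leq n}$.
The regression function, the Bayes classifier and the \emph{margin} are
\[
\eta(x) = \bP(Y=1 \mid X=x) \, , \qquad
\bayes(x) = \un_{\{\eta(x) \geq 1/2\}} \, , \qquad
m(x) = |2\eta(x)-1| \, .
\]
A classifier is a measurable map $f : \cX \to \{0,1\}$, and its excess risk is
\[
\ell(\bayes,f) = \bP\bigl(f(X) \neq Y\bigr) - \bP\bigl(\bayes(X) \neq Y\bigr) \, .
\]
When $f$ depends on $D_n$, such functionals of $f$ are computed
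by integrating over $(X,Y)$ only.

\subsection{Selection of classification rules by hold-out}

A classification rule $G$ turns any finite sample into a classifier.
We are given a non-empty finite collection $\cG$ of rules.
For a non-empty proper subset $T$ of $\{1,\ldots,n\}$,
put $D_n^T = (X_i,Y_i)_{i \in T}$ and $\fh_{G,T} = G(D_n^T)$.
The hold-out classifier with training set $T$ is
\[
\fho{T} = \fh_{\widehat{G},T} \, ,
\qquad \text{where} \qquad
\widehat{G} \in \argmin_{G \in \cG} \sum_{i \notin T} \un_{\{\fh_{G,T}(X_i) \neq Y_i\}} \, .
\]

\subsection{Aggregated hold-out (Agghoo)}

Given training sets $\cT = (T_1,\ldots,T_V)$, Agghoo predicts
\[
\fagg(x) \in \argmax_{y \in \{0,1\}} \, \bigl| \{ j : \fho{T_j}(x) = y \} \bigr| \, .
\]
Rules are assumed jointly measurable in the sample and in $x$.
Ties, in the selection and in the vote, may be broken in any measurable way.

\section{Theoretical guarantees}

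Our conditions on the splits are those of \citet{MAL:2017}:
\begin{gather}
\label{H1} \tag{H1}
\cT \text{ is independent of } D_n \, , \\
\label{H2} \tag{H2}
|T_j| = n-p \text{ for every } j, \text{ where } 1 \leq p \leq n-1 \, .
\end{gather}
Under them, every training sample $D_n^{T_j}$ has law $P^{\otimes (n-p)}$.
Hence the oracle excess risk
\[
\oracle = \bE \Bigl[ \min_{G \in \cG} \ell(\bayes,\fh_{G,T_j}) \Bigr]
\]
is the same for all $j$.

\paragraph{General bound}
We start with an inequality that requires nothing of $P$.
Write $u_+ = \max(u,0)$.

\begin{proposition} \label{prop.general}
Assume \eqref{H1}--\eqref{H2}. For every $h>0$ and $\theta \in (0,1)$,
\[
\bE\bigl[\ell(\bayes,\fagg)\bigr]
\leq \frac{2}{1-\theta}
\left( \oracle + \frac{\log|\cG|}{\theta h p} + \theta \, \bE\bigl[(h-m(X))_+\bigr] \right) .
\]
\end{proposition}

The proof is in Appendix~\ref{app.general}.
The second term is the cost of selection when the margin is at least $h$ everywhere.
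The third term measures by how much the margin falls short of $h$.

\paragraph{Oracle inequality under the margin condition}
The margin condition, with parameters $\beta \geq 0$ and $c \geq 1$, reads
\begin{equation} \label{MA} \tag{MA}
\bP\bigl(m(X) \leq h\bigr) \leq c h^{\beta} \qquad \text{for all } h>0 \, .
\end{equation}
It bounds the third term directly, and balancing the last two terms gives the main result.

\begin{theorem} \label{thm.oracle}
Assume \eqref{H1}, \eqref{H2} and \eqref{MA}. Then
\[
\bE\bigl[\ell(\bayes,\fagg)\bigr]
\leq 3 \, \oracle
+ 10 \, c^{\frac{1}{\beta+2}} \left( \frac{\log|\cG|}{p} \right)^{\frac{\beta+1}{\beta+2}} .
\]
More generally, for every $\theta \in (0,1)$, the constants $3$ and $10$ can be replaced by
$2/(1-\theta)$ and $2(\theta+\theta^{-1})/(1-\theta)$, respectively.
\end{theorem}

The proof is in Appendix~\ref{app.oracle}.
Since $u^a \leq 1+u$ for $u \geq 0$ and $0 < a \leq 1$,
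Theorem~\ref{thm.oracle} implies
\begin{equation} \label{eq.MAL}
\bE\bigl[\ell(\bayes,\fagg)\bigr]
\leq 3 \, \bE \Bigl[ \inf_{G \in \cG} \ell(\bayes,\fh_{G,T_1}) \Bigr]
+ \frac{29 \, c^{\frac{1}{\beta+2}} \log(e|\cG|)}{p^{\frac{\beta+1}{\beta+2}}} \, ,
\end{equation}
which is Theorem~3.2 of \citet{MAL:2017}.
Taking $\cG$ finite loses nothing, because the right-hand side of Eq.~\eqref{eq.MAL}
is infinite otherwise.
Small values of $\theta$ recover those authors' remark that
the leading constant can be brought arbitrarily close to $2$.
The smaller power of $\log|\cG|$ in Theorem~\ref{thm.oracle}
is the one already known for selection and aggregation over a finite class
\citep{Lec:2007,Mit_vdG:2008}.

\section{Discussion}

The only probabilistic step of the proof, Lemma~\ref{lem.select},
makes no assumption on the margin and has leading constant $1$.
The constant $3$ arises afterwards, as the product of $2$ for the vote
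and $3/2$ for removing the shift.
No deviation bound is needed for the best candidate,
since its validation error enters only through its mean.

Two further consequences are worth recording.
First, \citet[Theorem~3.4]{MAL:2017} deduce minimax adaptivity of Agghoo
from Eq.~\eqref{eq.MAL} and the results of \citet{Aud_Tsy:2007} on local polynomial rules.
That deduction is unchanged, and it no longer rests on Massart's theorem.

Second, the argument extends to $M \geq 2$ classes.
Let $\bayes(x)$ be a most likely label given $X=x$,
let $m(x)$ be the gap between the two largest conditional class probabilities,
and let $\Delta_f(x) = \bE[Z_f(X,Y) \mid X=x] \geq 0$,
with $Z_f$ as in Appendix~\ref{app.general}.
Where $f \neq \bayes$ we have $\Delta_f \geq m$ and $Z_f^2 \leq 1$, and elsewhere $Z_f=0$.
Therefore
\[
(1-\theta) \Delta_f(X) \leq \bE\bigl[Z_f - \theta h Z_f^2 \mid X\bigr] + \theta \bigl(h-m(X)\bigr)_+ \, .
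\]
The winning label receives at least $V/M$ votes,
so $\Delta_{\fagg}$ is at most $M$ times the average of $\Delta_f$ over the $V$ voters,
as noted by \citet[Proposition~A.1]{MAL:2017}.
The proof of Lemma~\ref{lem.select} uses only $Z_f \in \{-1,0,1\}$, so the lemma still applies.
Thus Proposition~\ref{prop.general} and Theorem~\ref{thm.oracle} hold
with their right-hand sides multiplied by $M/2$.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop.general}} \label{app.general}

For a classifier $f$, let $Z_f(x,y) = \un_{\{f(x) \neq y\}} - \un_{\{\bayes(x) \neq y\}}$,
and abbreviate $Z_f(X,Y)$ to $Z_f$.
If $f(X) = \bayes(X)$, then $Z_f=0$.
Otherwise, given $X$, it equals $\pm 1$ with probabilities $(1 \pm m(X))/2$.
So, for $t \geq 0$, the \emph{shifted excess risk} satisfies
\begin{equation} \label{eq.shift}
L_t(f) := \bE\bigl[Z_f - t Z_f^2\bigr]
= \bE\bigl[ (m(X)-t) \, \un_{\{f(X) \neq \bayes(X)\}} \bigr] \, ,
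\end{equation}
and $L_0(f) = \ell(\bayes,f)$.

\begin{lemma} \label{lem.select}
Let $f_1,\ldots,f_N$ be fixed classifiers, and let $\fh$ be one of them
that makes the fewest errors on $p$ independent pairs with law $P$.
For every $t>0$,
\[
\bE\bigl[L_t(\fh)\bigr] \leq \min_{k} \ell(\bayes,f_k) + \frac{\log N}{tp} \, .
\]
\end{lemma}

\begin{proof}
If $t > 1$, then $Z_f - tZ_f^2 \leq 0$ and the claim is trivial. Let $t \leq 1$.
We have $1+u \leq e^u$ for all $u$, and $e^u \leq 1+u+u^2$ for $|u| \leq 1$
because $\sum_{k \geq 2} 1/k! < 1$.
Hence, for any fixed $f$,
\[
\bE\bigl[e^{-tZ_f}\bigr] \leq 1 - t L_t(f) \leq e^{-t L_t(f)} \, .
\]
Let $\Lh(f)$ be the average of $Z_f$ over the $p$ pairs.
By independence, $e^{tp(L_t(f) - \Lh(f))}$ has mean at most $1$.
Apply Jensen's inequality, and bound the selected exponential by the sum of all $N$ of them:
\[
\exp\Bigl( tp \, \bE\bigl[L_t(\fh) - \Lh(\fh)\bigr] \Bigr)
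\leq \sum_{k=1}^N \bE\Bigl[ e^{tp (L_t(f_k) - \Lh(f_k))} \Bigr]
\leq N \, .
\]
Thus $\bE[L_t(\fh)] \leq \bE[\Lh(\fh)] + (\log N)/(tp)$.
Finally, $\fh$ minimizes $\Lh$ among $f_1,\ldots,f_N$, so
$\bE[\Lh(\fh)] \leq \bE[\Lh(f_k)] = \ell(\bayes,f_k)$ for every $k$.
\end{proof}

We now prove the proposition.
Given $\cT$ and $D_n^{T_j}$, the classifiers $\fh_{G,T_j}$ are fixed,
and by \eqref{H1}--\eqref{H2} the $p$ pairs outside $T_j$ are independent with law $P$.
Applying Lemma~\ref{lem.select} conditionally, with $t = \theta h$, and taking expectations gives
\begin{equation} \label{eq.split}
\bE\bigl[L_{\theta h}(\fho{T_j})\bigr] \leq \oracle + \frac{\log|\cG|}{\theta h p}
\qquad \text{for every } j \, .
\end{equation}
Let $q(x) \in [0,1]$ be the fraction of indices $j$ such that $\fho{T_j}(x) \neq \bayes(x)$.
If $\fagg(x) \neq \bayes(x)$, then $q(x) \geq 1/2$.
So, at every point of $\cX$,
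\begin{align*}
\frac{1-\theta}{2} \, m \, \un_{\{\fagg \neq \bayes\}}
\leq (1-\theta) \, m \, q
&= (m-\theta h) \, q + \theta (h-m) \, q \\
&\leq (m-\theta h) \, q + \theta (h-m)_+ \, .
\end{align*}
Integrating against the law of $X$ and using Eq.~\eqref{eq.shift}, we get
\[
\frac{1-\theta}{2} \, \ell(\bayes,\fagg)
\leq \frac{1}{V} \sum_{j=1}^V L_{\theta h}(\fho{T_j}) + \theta \, \bE\bigl[(h-m(X))_+\bigr] \, .
\]
Take expectations and insert Eq.~\eqref{eq.split}. \qed

\section{Proof of Theorem~\ref{thm.oracle}} \label{app.oracle}

By \eqref{MA}, $\bE[(h-m(X))_+] \leq h \, \bP(m(X) \leq h) \leq c h^{\beta+1}$.
If $|\cG|=1$, let $h \to 0$ in Proposition~\ref{prop.general}.
Otherwise, choose $h>0$ such that $c h^{\beta+2} = (\log|\cG|)/p$.
Then $(\log|\cG|)/(hp) = c h^{\beta+1}$, and Proposition~\ref{prop.general} gives
\[
\bE\bigl[\ell(\bayes,\fagg)\bigr]
\leq \frac{2}{1-\theta} \left( \oracle
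+ \Bigl(\theta + \frac{1}{\theta}\Bigr) \, c^{\frac{1}{\beta+2}}
\left( \frac{\log|\cG|}{p} \right)^{\frac{\beta+1}{\beta+2}} \right) .
\]
For $\theta = 1/3$, the two constants are $3$ and $10$. \qed

\end{document}
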